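\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cV}{\mathcal V}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\done}{\hfill$\blacksquare$\par\smallskip}

\title{\LARGE\bf Global Last-Iterate Convergence of\\ Boundary-Seeking Policy Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe reinforcement learning asks for the most rewarding policy within a cost budget. Boundary-Seeking Policy Gradient (BSPG), due to Fan et al., ascends the reward along cost level sets while steering the cost to the budget. Its existing analysis bounds the squared constraint residual of a random iterate by $O(1/\sqrt T)$ and proves stationarity if the parameters converge. For tabular softmax policies and exact gradients, we prove that the last iterate of the unmodified method converges to the global constrained optimum. The reward gap is $\Theta(1/T)$ and the residual is $O(1/T^2)$. If the optimal policy is unique, we find the exact leading constant of the gap, and the residual is $O(1/T^3)$. The same rule in the Fisher metric satisfies a finite-horizon $O(1/T)$ bound and converges geometrically. No result requires the initial distribution to cover the state space; without coverage, the best last-iterate complexity we know for policy-gradient methods was $\tilde O(\epsilon^{-2})$. We also show that the constraint regularity assumed by Fan et al.\ holds from every initialization, for almost every cost and budget, once the boundary gain is large enough. With a small gain, BSPG can stay infeasible forever.
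\end{abstract}

\section{Introduction}
Many uses of reinforcement learning (RL) limit how much risk or resource a policy may spend. Constrained Markov Decision Processes (CMDPs) \cite{Alt} express the limit as a budget on expected cost. The policy that is deployed is normally the last one trained, so guarantees should concern the last iterate.

Such guarantees are known for two families of methods. \emph{Dual methods} \cite{Ying,Gladin,Lu} solve a regularized MDP for each value of a multiplier. \emph{Primal--dual methods} \cite{Ding23,Lu} use one loop and damp the oscillation of the multiplier by regularization or optimism. In both families, the known geometric rates assume \emph{coverage}: every state has positive initial probability.

Fan et al.\ \cite{Fan} proposed a simpler rule, BSPG, which has no regularizer, inner loop or learned multiplier. They prove that its constraint residual vanishes and that a convergent parameter sequence has a stationary limit, and they leave global optimality open. Their hypotheses include bounded parameters. Softmax policies, however, can only discard a bad action by sending parameters to infinity, where the gradient also vanishes at suboptimal policies.

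We settle the question for tabular softmax policies. The main observation is that the multiplier implicit in BSPG moves only at second order in the tangential gradient, so its total variation is finite. This lets us control the value of every state, however rarely it is visited. Our contributions are:
\begin{enumerate}
\item We prove that BSPG converges to the global optimum and its multiplier to an optimal dual solution, without assuming coverage, bounded or convergent parameters, or local optimality. We determine the exact order of the reward gap (Theorems~\ref{thm:global} and~\ref{thm:euclid}).
\item For BSPG in the Fisher metric, we prove a finite-horizon $O(1/T)$ last-iterate bound and a geometric rate, again without coverage (Theorem~\ref{thm:fisher}).
\item We derive constraint regularity from generic conditions on the CMDP and a lower bound on the gain, and show that some such bound is necessary (Theorem~\ref{thm:init} and Proposition~\ref{prop:trap}).
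\end{enumerate}

\section{Related Work}
\textbf{Primal--dual and dual methods} were first analyzed through averages of iterates \cite{Ding20}. For the last iterate, the optimistic method of \cite{Ding23} converges geometrically with problem-dependent constants, and the nested-loop methods of \cite{Ying,Gladin} also converge geometrically. All three assume coverage \cite[Table~1]{Lu}. Without it, Lu et al.\ \cite{Lu} reach accuracy $\epsilon$ with $\tilde O(\epsilon^{-2})$ gradient evaluations using nested loops, and with $\tilde O(\epsilon^{-3.5})$ using one warm-started loop.

\textbf{Primal methods} include CPO \cite{CPO} and PCPO \cite{PCPO}, which combine the natural gradients of reward and cost as our Fisher variant does, and CRPO \cite{CRPO}, which has an $O(1/\sqrt T)$ guarantee for a random iterate. Fatkhullin et al.\ \cite{Fat} obtain $\tilde O(\epsilon^{-1})$ for smooth problems that become convex under a change of variables with a Lipschitz inverse. The map from unbounded logits to occupancy measures has no such inverse.

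\textbf{Tangential--normal methods} are classical in equality-constrained optimization; see \cite{GF}. Schechtman et al.\ \cite{Sch} prove an $O(1/T)$ bound on the smallest squared update on a compact region. This already sharpens the stationarity theory of \cite{Fan}, and Lemma~\ref{lem:merit} adapts their exact-penalty argument. It does not give global optimality.

\textbf{Unconstrained softmax policy gradient} converges globally under coverage \cite{AKLM}, at rate $\Theta(1/T)$ \cite{Mei20}, possibly after an exponentially long transient \cite{Li}. We borrow several ideas from this literature. Statewise improvement for any step size is in \cite{LLW}. Tracking $e^{-\theta}$ together with the conserved sum of logits appears, for continuous-time bandits, in \cite[App.~A]{Ben}. That softmax updates never stop exploring is shown for stochastic bandits and finite-horizon problems in \cite{Mei24,Rob}. For natural gradients, the relative-entropy potential is from \cite{AKLM} and the advantage-gap rate is from \cite{Kho}. These works keep the reward fixed, whereas the effective reward of BSPG changes at every step.

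\section{Preliminaries}
Let $(\cS,\cA,P,r,c,\gamma,\mu_0,d)$ be a finite CMDP with $n=|\cA|\ge2$, rewards and costs in $[0,1]$, and $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$ and $\Gamma=|\cS|H$, and let $d\in[0,H]$. The initial distribution $\mu_0$ is arbitrary. States that no policy can reach play no role and are deleted.

For a stationary policy $\pi$ and $f:\cS\times\cA\to\mathbb R$, let $V_f^\pi$ be the discounted value, $A_f^\pi=f+\gamma PV_f^\pi-V_f^\pi$ the advantage, and $J_f(\pi)=\mu_0^\top V_f^\pi$. These are linear in $f$ and continuous in $\pi$. With the residual $\delta(\pi)=J_c(\pi)-d$, the problem is
\begin{equation}
J^\star=\max\{J_r(\pi):\delta(\pi)\le0\}.
\end{equation}
Define the visitation and occupancy measures
\begin{gather*}
w_s^\pi(s')=\textstyle\sum_{k\ge0}\gamma^k\Pr_\pi(s_k=s'\mid s_0=s),\\
w^\pi=\textstyle\sum_s\mu_0(s)w_s^\pi,\qquad \rho^\pi(s,a)=w^\pi(s)\pi(a|s).
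\end{gather*}
Each has total mass $H$. Products and powers of arrays are entrywise, and an unlabelled sum runs over all pairs $(s,a)$. We use softmax policies $\pi_\theta(a|s)\propto e^{\theta(s,a)}$. For these $\rho>0$, and $g_f:=\nabla_\theta J_f=\rho A_f$ \cite{AKLM}.

We need four elementary facts. The first is the flow equation
\begin{equation}
w(s')=\mu_0(s')+\gamma\textstyle\sum\rho(s,a)P(s'|s,a).\label{eq:flow}
\end{equation}
With Jensen's inequality it gives, for $U\in\mathbb R^{\cS}$ and $k\in\{1,2\}$,
\begin{equation}
\norm{\gamma PU-U}_{L^k(\rho)}\le2\norm{U}_{L^k(w)}.\label{eq:jensen}
\end{equation}
Next, for any $V\in\mathbb R^{\cS}$ and $A=f+\gamma PV-V$, telescoping along trajectories gives the performance difference identity
\begin{equation}
V_f^\pi(s)-V(s)=\textstyle\sum_{s',a}w_s^\pi(s')\pi(a|s')A(s',a).\label{eq:pd}
\end{equation}
Finally, every policy satisfies
\begin{equation}
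\textstyle\sum_sw(s)w_s(s')\le\Gamma w(s').\label{eq:chain}
\end{equation}
Indeed, let $h(s)=\mathbb E[\gamma^{T_s}]$, where $T_s$ is the hitting time of $s$. The strong Markov property gives $w(s)=h(s)w_s(s)\le Hh(s)$ and $h(s)w_s(s')\le w(s')$. Inequality \eqref{eq:chain} takes the place of coverage in our estimates.

\section{Multiplier Stability Principle}
We first show that Lagrangian ascent finds the global maximum of the limiting Lagrangian whenever its multipliers have finite total variation. Fix $j\in\{1,2\}$ and consider
\begin{equation}
\theta_{t+1}=\theta_t+v_t,\qquad v_t=\alpha_t\rho_t^{\,j-1}b_t,\label{eq:update}
\end{equation}
where a subscript $t$ refers to $\pi_t=\pi_{\theta_t}$. When $b_t$ is an advantage, $j=2$ is a gradient step and $j=1$ is a natural gradient step. In this section the $\alpha_t>0$ are bounded and $\sum_t\alpha_t=\infty$.

\begin{lemma}[No improving action persists]\label{lem:clock}
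Suppose that $\sum_a\pi_t(a|s)b_t(s,a)=0$ for all $s,t$, and that $\limsup_t\norm{b_t-B}_\infty\le\zeta<\infty$ for a fixed array $B$. Then $B\le3\zeta$ entrywise.
\end{lemma}
\pf Let $j=1$, fix $s$, and let $a_0$ maximize $B(s,\cdot)$. If $B(s,a)<B(s,a_0)-2\zeta$, then $\theta_t(s,a)-\theta_t(s,a_0)\to-\infty$, so $\pi_t(a|s)\to0$. Hence $0=\sum_a\pi_tb_t\ge B(s,a_0)-3\zeta-o(1)$.

Let $j=2$. Call $s$ \emph{active} if $\sum_t\alpha_tw_t(s)=\infty$. For an active $s$ put
\begin{gather*}
Z_t=\textstyle\sum_ae^{\theta_t(s,a)},\qquad y_t(a)=e^{-\theta_t(s,a)},\\
\tau_t=\textstyle\sum_{k<t}\alpha_kw_k(s)/Z_k.
\end{gather*}
Since $y_t(a)\pi_t(a|s)=1/Z_t$,
\begin{equation}
y_{t+1}(a)-y_t(a)=-\xi_t(a)\,b_t(s,a)\,(\tau_{t+1}-\tau_t).\label{eq:clock}
\end{equation}
Here $\xi_t(a)$ is $(1-e^{-v})/v$ at $v=v_t(s,a)$, read as $1$ at $v=0$. It lies between two positive constants because $v_t$ is bounded.

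Suppose $\tau_t$ is bounded. Then so is each $y_t(a)$, and the logits at $s$ are bounded below. The update conserves their sum, so they are bounded above too. Then $Z_t$ is bounded, and $\tau_t\to\infty$ because $s$ is active, a contradiction. So $\tau_t\to\infty$. If $B(s,a)>\zeta$, then \eqref{eq:clock} would make $y_t(a)$ negative. Thus $B\le\zeta$ at active states.

It remains to show that all states are active. Let $s$ be active. If $\sum_t\alpha_t\rho_t(s,a)<\infty$ for some $a$, then $\theta_t(s,a)$ is bounded. This makes $\tau_{t+1}-\tau_t=\alpha_t\rho_t(s,a)y_t(a)$ summable, which is false. By \eqref{eq:flow}, every successor of $s$ is therefore active. So is every state in the support of $\mu_0$, and hence every reachable state.\done

\begin{theorem}[Stable multipliers suffice]\label{thm:stable}
In \eqref{eq:update} let $b_t=A_{f_t}^{\pi_t}$, where $f_t=r-\lambda_tc$ and $\sum_t|\lambda_{t+1}-\lambda_t|<\infty$. Then $\lambda_t$, $V_t:=V_{f_t}^{\pi_t}$ and $b_t$ have limits $\lambda^\star$, $V^\star$ and $A^\star$, with $A^\star\le0$. For $f^\star=r-\lambda^\star c$ and every policy $\pi$,
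\begin{equation}
\mu_0^\top V^\star-J_{f^\star}(\pi)=E(\pi):=\textstyle\sum\rho^\pi|A^\star|,\label{eq:E}
\end{equation}
and $E_t:=E(\pi_t)\to0$.
\end{theorem}
\pf Since $\sum_a\pi_tb_t=0$ and $v_t$ has the sign of $b_t$,
\begin{equation}
I_t(s):=\sum_a\pi_{t+1}b_t=\frac{\sum_a\pi_t(e^{v_t}-1)b_t}{\sum_a\pi_te^{v_t}}\ge0.\label{eq:I}
\end{equation}
By \eqref{eq:pd}, $V_{f_t}^{\pi_{t+1}}-V_t\ge I_t$, and so
\begin{equation}
V_{t+1}-V_t\ge I_t-H|\lambda_{t+1}-\lambda_t|.\label{eq:mono}
\end{equation}
Both displays hold for any multipliers. Under our hypothesis, $V_t(s)$ is bounded and nondecreasing up to summable errors, so it converges. Hence $b_t\to A^\star=f^\star+\gamma PV^\star-V^\star$, and Lemma~\ref{lem:clock} with $\zeta=0$ gives $A^\star\le0$. Now \eqref{eq:E} is an instance of \eqref{eq:pd}, and $E_t\to0$ because $J_{f^\star}(\pi_t)\to\mu_0^\top V^\star$.\done

\begin{remark}
The case $\lambda_t\equiv0$, $j=2$ shows that ordinary softmax policy gradient maximizes $J_r$ without the coverage hypothesis of \cite{AKLM}.
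\end{remark}

\section{Boundary-Seeking Policy Gradient in Two Metrics}
\subsection{Gradient Decomposition}
For $j\in\{1,2\}$ define $\inner XY_\pi=\sum(\rho^\pi)^jXY$, with norm $\norm\cdot_\pi$. For $j=2$, $\inner{A_r}{A_c}_\pi$ is the Euclidean product of $g_r$ and $g_c$. For $j=1$ it is the Fisher product of the natural gradients $A_r$ and $A_c$. At $\pi=\pi_t$ put
\[
\nu_t=\norm{A_c}_\pi,\quad p_t=\frac{\inner{A_r}{A_c}_\pi}{\nu_t^2},\quad A_t^\perp=A_r-p_tA_c.
\]
Then $A_t^\perp$ is orthogonal to $A_c$. Also $\norm{A_r}_\pi,\norm{A_c}_\pi\le H^2$.

\subsection{The Update and Its Implicit Multiplier}
Fix a gain $\eta>0$ and a stabilizer $\varepsilon>0$. The method is \eqref{eq:update} with
\begin{equation}
\begin{gathered}
\kappa_t=\frac{\eta\,\delta_t}{\nu_t+\varepsilon},\qquad\lambda_t=p_t+\kappa_t,\\
b_t=A_t^\perp-\kappa_tA_c=A_r-\lambda_tA_c.
\end{gathered}\label{eq:bspg}
\end{equation}
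For $j=2$ the direction is
\[
g_r-\frac{\inner{g_r}{g_c}}{\norm{g_c}^2}g_c-\eta\delta_t\frac{g_c}{\norm{g_c}+\varepsilon},
\]
which is the exact-gradient BSPG update of \cite{Fan}. We call the case $j=1$ \emph{Fisher BSPG}. Both versions evaluate one policy per iteration.

\section{Theoretical Analysis}
We now state the guarantees for \eqref{eq:bspg}. The proofs are in the Appendix.

\begin{assumption}[Binding constraint]\label{a:bind}
Some policy is feasible, and every unconstrained maximizer of $J_r$ is infeasible.
\end{assumption}
\begin{assumption}[Constraint regularity]\label{a:reg}
There is $\mu>0$ with $\nu_t\ge\mu$ for all $t$.
\end{assumption}
\begin{assumption}[Step sizes]\label{a:step}
We have $\sum_t\alpha_t=\infty$ and, for some $\Lambda\ge1$ that bounds every $|p_t|$ and $|\kappa_t|$,
\[
0<\alpha_t\le\bigl(H^2\max\{\eta,\,24\Gamma\Lambda^2\}\bigr)^{-1}.
\]
\end{assumption}

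The first two assumptions come from \cite{Fan}, and Theorem~\ref{thm:init} removes the second for generic problems. Under Assumption~\ref{a:reg} one can take $\Lambda=\max\{1,H^2/\mu,\eta H/\mu\}$. Constant steps are allowed. The diminishing steps of \cite{Fan} satisfy the bound after finitely many iterations, which is enough for the next theorem.

\begin{theorem}[Global Optimality]\label{thm:global}
Under Assumptions~\ref{a:bind}--\ref{a:step}, for either metric,
\begin{gather*}
\textstyle\sum_t|\lambda_{t+1}-\lambda_t|<\infty,\qquad\sum_t\alpha_t|\delta_t|<\infty,\\
J_r(\pi_t)\to J^\star,\qquad\delta_t\to0,\qquad\lambda_t\to\lambda^\star>0.
\end{gather*}
Every limit point of $(\pi_t)$ is an optimal policy. The limit $\lambda^\star$ is an optimal dual solution: every policy $\pi$ satisfies
\begin{equation}
J^\star-J_r(\pi)+\lambda^\star\delta(\pi)=E(\pi)\ge0.\label{eq:gap}
\end{equation}
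\end{theorem}

\begin{theorem}[Sharp Rates for BSPG]\label{thm:euclid}
Let $j=2$ and $\alpha_t\equiv\alpha$, and let Assumptions~\ref{a:bind}--\ref{a:step} hold. Suppose some policy of cost $d$ is not optimal. Then
\[
J^\star-J_r(\pi_T)=\Theta(1/T),\qquad|\delta_T|=O(1/T^2),
\]
and $\limsup_T\alpha T(J^\star-J_r(\pi_T))\le2|\cS|n$. If the optimal policy is unique, then $|\delta_T|=O(1/T^3)$ and
\begin{equation}
\alpha T\bigl(J^\star-J_r(\pi_T)\bigr)\to\frac{(|\cS|-1)(n-1)+2(n-2)}{n}.\label{eq:sharp}
\end{equation}
\end{theorem}

The limit in \eqref{eq:sharp} depends only on the numbers of states and actions. Changing the metric removes the $1/T$ barrier. Put $\omega=\eta\mu^2/(\mu+\varepsilon)$, and let $\Delta_A$ be the least nonzero entry of $|A^\star|$, or $\infty$ if there is none.

\begin{theorem}[Rates for Fisher BSPG]\label{thm:fisher}
Let $j=1$ and $\alpha_t\equiv\alpha$, and let Assumptions~\ref{a:bind}--\ref{a:step} hold. For every $T\ge1$,
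\begin{equation}
\max\{J^\star-J_r(\pi_T),|\delta_T|\}\le\frac{H\log(1/\min\pi_0)+C}{\alpha T},\label{eq:finite}
\end{equation}
where $C$ is bounded by a fixed polynomial in $|\cS|,H,\Lambda,1/\mu,\eta,1/\eta,\varepsilon$. Moreover, for every $\beta<\min\{\Delta_A,\omega\}$,
\begin{equation}
|J^\star-J_r(\pi_T)|+|\delta_T|=O(e^{-\alpha\beta T}).\label{eq:geo}
\end{equation}
\end{theorem}

Assumption~\ref{a:reg} is a condition on the run. We next replace it by a condition on the problem. Call $(c,d)$ \emph{generic} if every deterministic policy $\sigma$ satisfies
\begin{equation}
J_c(\sigma)\ne d,\qquad A_c^\sigma(s,a)\ne0\ \text{ whenever }a\ne\sigma(s).\label{eq:generic}
\end{equation}
For $a\neq\sigma(s)$, $A_c^\sigma(s,a)$ is linear in $c$ with coefficient $1$ on $c(s,a)$. So \eqref{eq:generic} excludes only finitely many hyperplanes of pairs $(c,d)$.

\begin{theorem}[Arbitrary Initialization]\label{thm:init}
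Let Assumption~\ref{a:bind} hold and let $(c,d)$ be generic. There are constants $K,\chi$, depending only on the CMDP, with the following properties in either metric.

(i) Every run is well defined, and $\Lambda=\max\{1,K,\eta H/\varepsilon\}$ bounds every $|p_t|$ and $|\kappa_t|$.

(ii) If $\eta/\varepsilon\ge\chi$ and the steps satisfy Assumption~\ref{a:step} with this $\Lambda$, then the run from any $\theta_0$ satisfies Assumption~\ref{a:reg} for some $\mu>0$.
\end{theorem}

\begin{proposition}[A small gain can trap BSPG]\label{prop:trap}
Let $j=2$. For any $\eta,\varepsilon>0$ there is a generic one-state, three-action CMDP satisfying Assumption~\ref{a:bind} with the following property. From a nonempty open set of initializations, every run satisfying Assumption~\ref{a:step} has $J_c(\pi_t)\ge2d>0$ for all $t$.
\end{proposition}

\begin{remark}[Comparison with Fan et al.]
The bound in \cite{Fan} is $\mathbb E[\delta_\tau^2]=O(T^{-1/2})$ at a random index $\tau$. For the same update, Theorem~\ref{thm:euclid} gives $\delta_T^2=O(T^{-4})$ at the last iterate, and Theorem~\ref{thm:global} replaces conditional stationarity by global optimality. Dropping bounded parameters is essential. If some policy of cost $d$ is suboptimal, then $A^\star\neq0$, and $E_t\to0$ forces the logits to be unbounded.
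\end{remark}

\begin{remark}[Comparison with last-iterate methods]
Fisher BSPG uses one loop and no coverage. It needs $O(1/\epsilon)$ evaluations by \eqref{eq:finite} and $O(\log(1/\epsilon))$ by \eqref{eq:geo}, against $\tilde O(\epsilon^{-2})$ in \cite{Lu}. To our knowledge, \eqref{eq:geo} is the first geometric last-iterate rate for a CMDP policy-gradient method without coverage. The improvement is in the dependence on $\epsilon$. The results of \cite{Lu} allow several constraints and need only Slater's condition, while our constants involve $\mu$, which Theorem~\ref{thm:init} does not quantify.
\end{remark}

\begin{remark}[Scope of the theory]
We treat one constraint, tabular softmax policies and exact gradients. The implied constants in Theorem~\ref{thm:euclid} and in \eqref{eq:geo} depend on the problem and the initialization. We make no claim about sampled gradients or the PPO implementation of \cite{Fan}, and we report no experiments.
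\end{remark}

\section{Conclusion}
We showed that the implicit multiplier of BSPG has finite total variation, and that this forces global convergence of softmax policies for any initial state distribution. The original update has a reward gap of exact order $1/T$, and its Fisher counterpart converges geometrically. For generic problems and a large enough gain, both statements hold from every initialization. Extensions to several constraints and to sampled gradients remain open.

\appendix
\subsection{One-Step Estimates}
A prime marks a quantity after the step $\theta'=\theta+v$. Define
\[
\cV=\min_{z\in\mathbb R^{\cS}}\textstyle\sum\rho(s,a)\,(v(s,a)-z(s))^2 .
\]

\begin{lemma}\label{lem:pert}
If $\norm v_\infty\le1/(8\Gamma)$, then $1/2\le\rho'/\rho\le2$ and, for $f\in\{r,c\}$,
\begin{gather*}
\norm{\rho'/\rho-1}_{L^2(\rho)}\le4\Gamma\sqrt\cV,\\
\norm{A_f'-A_f}_{L^2(\rho)}\le4H\Gamma\sqrt\cV,\\
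|J_f'-J_f-\inner{g_f}v|\le4H\Gamma\cV.
\end{gather*}
\end{lemma}
\pf Work at $\theta+xv$ for $x\in[0,1]$, with dots denoting $x$-derivatives. Write $\rho_x,\cV_x$ for the values there. With $\bar v=v-\sum_a\pi v$ we have $\dot\pi=\pi\bar v$ and $\cV_x=\sum\rho_x\bar v^2$. Put $w_{s,a}=\gamma\sum_{s_1}P(s_1|s,a)w_{s_1}$. Differentiating \eqref{eq:flow} gives
\[
\dot w(s')=\textstyle\sum\rho_x(s,a)\bar v(s,a)w_{s,a}(s').
\]
By \eqref{eq:flow} and \eqref{eq:chain}, $\sum\rho_x(s,a)w_{s,a}(s')\le\Gamma w(s')$. Also $\sum_{s'}w_{s,a}(s')\le H$. Hence $|\dot w|\le2\Gamma\norm v_\infty w$, and Cauchy--Schwarz gives $\sum_{s'}\dot w^2/w\le\Gamma H\cV_x$. So $\ell=\dot\rho_x/\rho_x=\dot w/w+\bar v$ satisfies
\[
|\ell|\le1/2,\qquad\norm\ell_{L^2(\rho_x)}\le2\Gamma\sqrt{\cV_x}.
\]
It follows that $1/2\le\rho_x/\rho\le2$ and $\cV_x\le2\cV$.

By \eqref{eq:pd}, $\dot V_f(s)=\sum_{s',a}w_s(s')(\pi\bar vA_f)(s',a)$. Cauchy--Schwarz and \eqref{eq:chain} give $\sum_sw\dot V_f^2\le H^3\Gamma\cV_x$. Then \eqref{eq:jensen} gives $\norm{\dot A_f}_{L^2(\rho_x)}\le2H\Gamma\sqrt{\cV_x}$. Integrating over $x$ proves the first two bounds.

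Finally, $\dot J_f=\sum\rho_xA_fv$, and $\sum_a\rho_xA_f=0$ for all $s$ and $x$. Therefore $\ddot J_f=\sum\rho_x(\ell A_f+\dot A_f)\bar v$, and $|\ddot J_f|\le4H\Gamma\cV_x\le8H\Gamma\cV$. Taylor's theorem gives the third bound.\done

From now on $C$ denotes constants that are polynomially bounded as in Theorem~\ref{thm:fisher}. Constants in $O(\cdot)$ may depend on anything except $t$. Put
\begin{gather*}
q_t=|\kappa_t|\nu_t^2,\qquad\psi_t=\norm{A_t^\perp}_{\pi_t}^2+q_t,\\
\Phi_t=J^\star-J_r(\pi_t)+(\Lambda+1)|\delta_t|.
\end{gather*}
Under Assumption~\ref{a:step}, $\norm{v_t}_\infty\le3\Lambda H^2\alpha_t\le1/(8\Gamma)$, so Lemma~\ref{lem:pert} applies to every step. Dropping the index $t$,
\begin{equation}
\begin{gathered}
\cV\le H\alpha^2\norm b_\pi^2,\qquad\norm b_\pi^2\le\Lambda\psi,\\
|\nu'^2-\nu^2|\le C\alpha\norm b_\pi.
\end{gathered}\label{eq:basic}
\end{equation}
The first bound takes $z=0$ in $\cV$. The second uses $\norm b_\pi^2=\norm{A^\perp}_\pi^2+|\kappa|q$. The third follows from the first and Lemma~\ref{lem:pert}, since $|\rho'^j-\rho^j|\le3\rho^j|\rho'/\rho-1|$ and $\norm\cdot_\pi\le\sqrt H\norm\cdot_{L^2(\rho)}$. None of them uses Assumption~\ref{a:reg}.

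\begin{lemma}\label{lem:merit}
Under Assumption~\ref{a:step}, $\Phi_{t+1}\le\Phi_t-\alpha_t\psi_t/2$ and $|\delta_{t+1}-\delta_t|\le2\alpha_t\psi_t$. Consequently $\sum_t\alpha_t\psi_t\le6\Lambda H$, and $\delta_t$ converges.
\end{lemma}
\pf We have $\inner{g_f}v=\alpha\inner{A_f}b_\pi$. With $\omega_t=\eta\nu_t^2/(\nu_t+\varepsilon)$, this gives
\begin{align}
J_r'&=J_r+\alpha\norm{A^\perp}_\pi^2-\alpha p\kappa\nu^2+R_r,\nonumber\\
\delta'&=(1-\alpha\omega_t)\delta+R_c,\label{eq:delta}
\end{align}
where $|R_r|,|R_c|\le4H\Gamma\cV\le\alpha\psi/(6\Lambda)$. Since $\alpha\omega_t\le\alpha\eta H^2\le1$ and $\omega_t|\delta|=q$, we get $|\delta'|\le|\delta|-\alpha q+|R_c|$ and $|\delta'-\delta|\le2\alpha\psi$. Using $|p|\le\Lambda$,
\[
\Phi'-\Phi\le-\alpha\psi+(\Lambda+2)\frac{\alpha\psi}{6\Lambda}\le-\frac{\alpha\psi}2.
\]
Sum this and use $\Phi_0-\Phi_t\le(\Lambda+2)H$.\done

\subsection{Proof of Theorem~\ref{thm:global}}
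\textbf{Variation of the multiplier.} We claim that
\begin{equation}
|\lambda_{t+1}-\lambda_t|\le C\alpha_t\psi_t.\label{eq:var}
\end{equation}
Fix $t$, and let $f=r-\lambda_tc$ and $U=V_f'-V_f$. By \eqref{eq:pd} and \eqref{eq:I}, $U(s)=\sum_{s'}w_s'(s')I(s')\ge0$. Applying \eqref{eq:chain} to $\pi'$,
\[
\textstyle\sum_sw'U\le\Gamma\sum_sw'I=\Gamma(J_f'-J_f).
\]
Here $J_f'-J_f=\alpha\norm b_\pi^2+R_r-\lambda R_c\le2\Lambda\alpha\psi$. Since $A_f'-b=\gamma PU-U$, \eqref{eq:jensen} yields
\begin{equation}
\textstyle\sum\rho'|A_f'-b|\le4\Gamma\Lambda\alpha\psi.\label{eq:second}
\end{equation}
Now expand
\begin{align*}
&\inner{A_f'}{A_c'}_{\pi'}-\inner b{A_c}_\pi=\textstyle\sum\rho'^j(A_f'-b)A_c'\\
&\qquad+\textstyle\sum\rho'^jb\,(A_c'-A_c)+\sum(\rho'^j-\rho^j)\,bA_c.
\end{align*}
The first sum has absolute value at most $C\alpha\psi$, by \eqref{eq:second}. By Cauchy--Schwarz, Lemma~\ref{lem:pert} and \eqref{eq:basic}, the other two have absolute value at most $C\norm b_\pi\sqrt\cV\le C\alpha\psi$. The left side equals
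\[
(p'-\lambda)\nu'^2+\kappa\nu^2=(p'-p)\nu'^2-\kappa(\nu'^2-\nu^2).
\]
We have $|\kappa|\le\psi/\mu^2$, $|\nu'^2-\nu^2|\le C\alpha$ and $\nu'\ge\mu$. Hence $|p'-p|\le C\alpha\psi$. Likewise
\[
|\kappa'-\kappa|=\frac{|\eta(\delta'-\delta)+\kappa(\nu-\nu')|}{\nu'+\varepsilon}\le C\alpha\psi,
\]
which proves \eqref{eq:var}. Since $q_t\ge\omega|\delta_t|$, Lemma~\ref{lem:merit} now gives
\begin{equation}
\textstyle\sum_t|\lambda_{t+1}-\lambda_t|+\sum_t\alpha_t|\delta_t|\le C.\label{eq:sums}
\end{equation}

\textbf{Optimality.} The residual converges and $\sum_t\alpha_t=\infty$, so $\delta_t\to0$ and $\kappa_t\to0$. Theorem~\ref{thm:stable} applies. Also $p_t\to\lambda^\star$, so $|\lambda^\star|\le\Lambda$. A limit point $\bar\pi$ of $(\pi_t)$ has $\delta(\bar\pi)=E(\bar\pi)=0$. By \eqref{eq:E}, every $\pi$ satisfies
\[
J_r(\bar\pi)-J_r(\pi)+\lambda^\star\delta(\pi)=E(\pi)\ge0.
\]
Take for $\pi$ an unconstrained maximizer, so that $\delta(\pi)>0$. If $\lambda^\star\le0$, then $\bar\pi$ is a feasible unconstrained maximizer, contrary to Assumption~\ref{a:bind}. So $\lambda^\star>0$, and the display gives $J_r(\bar\pi)\ge J_r(\pi)$ for all feasible $\pi$. Thus $J_r(\bar\pi)=J^\star$. This proves \eqref{eq:gap}, and hence $J_r(\pi_t)\to J^\star$.\done

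\subsection{Proof of Theorem~\ref{thm:euclid}}
\textbf{A residual recursion for both metrics.} For any $\pi$, \eqref{eq:pd} and \eqref{eq:chain} show that $U=V^\star-V_{f^\star}^\pi$ is nonnegative with $\sum_swU\le\Gamma E(\pi)$. Since $A^\star-A^\pi_{f^\star}=\gamma PU-U$, \eqref{eq:jensen} gives
\begin{equation}
\textstyle\sum\rho|A_{f^\star}^\pi|\le(1+2\Gamma)E(\pi).\label{eq:rev}
\end{equation}
As $p_t$ minimizes $\norm{A_r-pA_c}_{\pi_t}$ over $p$,
\[
\norm{A_t^\perp}_{\pi_t}^2\le\norm{A_{f^\star}}_{\pi_t}^2=O(E_t^j).
\]
By \eqref{eq:basic}, $\cV=O(E_t^j+\delta_t^2)$. Then \eqref{eq:delta} and $\omega_t\ge\omega$ give
\begin{equation}
|\delta_{t+1}|\le(1-\alpha\omega+o(1))|\delta_t|+O(z_t)\label{eq:rec}
\end{equation}
with $z_t=E_t^j$. Whenever \eqref{eq:rec} holds for a positive sequence with $\liminf z_{t+1}/z_t>1-\alpha\omega$, dividing by $z_{t+1}$ shows that $\delta_t=O(z_t)$.

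\textbf{Orders of the gap and the residual.} Let $j=2$, and let $N$ be the number of pairs with $A^\star<0$. By \eqref{eq:gap} and the hypothesis, $N\ge1$, so $E>0$ at every softmax policy. Since $\nabla_\theta E=-\rho A_{f^\star}$, \eqref{eq:rev} shows that $\log E$ is Lipschitz in $\theta$. The step has length $\alpha\norm{b_t}_{\pi_t}=O(E_t+|\delta_t|)\to0$, so $E_{t+1}/E_t\to1$. Hence $\delta_t=O(E_t^2)$. By \eqref{eq:gap}, both $J^\star-J_r(\pi_t)$ and $\Phi_t$ equal $(1+o(1))E_t$.

The step length is now $O(E_t)$. So $1/E_{t+1}\le1/E_t+O(1)$, and $E_t=\Omega(1/t)$. In the other direction, $A_t^\perp\to A^\star$, and Cauchy--Schwarz over the $N$ pairs gives $\norm{A_t^\perp}_{\pi_t}^2\ge(1-o(1))E_t^2/N$. By Lemma~\ref{lem:merit},
\[
\frac1{\Phi_{t+1}}\ge\frac1{\Phi_t}+(1-o(1))\frac\alpha{2N}.
\]
Thus $\limsup_t\alpha tE_t\le2N\le2|\cS|n$.

\textbf{Structure of a unique optimum.} Let $\pi^\star$ be the only optimal policy. Then $\pi_t\to\pi^\star$. Also $w^\star:=w^{\pi^\star}>0$, since $\pi^\star$ could be changed freely at an unvisited state. Put $\cA_s=\{a:A^\star(s,a)=0\}$, and let $F$ be the polytope of policies supported on these sets. By \eqref{eq:gap}, $\pi^\star$ lies in $F$ and is the only zero of $\delta$ there.

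Since $\norm{A_c}_{\pi^\star}\ge\mu$, at some state the support of $\pi^\star$ contains actions with cost advantages of both signs. Switching to either action and using \eqref{eq:pd} shows that $\delta$ takes both signs on $F$. If $\dim F\ge2$, then $F\setminus\{\pi^\star\}$ is connected and contains another zero. So $\dim F=1$. That is, one state $s_0$ has $\cA_{s_0}=\{a_1,a_2\}$, every other $\cA_s$ is a singleton, and each $\cA_s$ is the support of $\pi^\star(\cdot|s)$.

\textbf{The constant.} Fix $s$ with $k=|\cA_s|<n$, and use the notation of Lemma~\ref{lem:clock}. We have $\tau_t\to\infty$ and $\xi_t\to1$. So \eqref{eq:clock} gives $y_t(a)\sim|A^\star(s,a)|\tau_t$ for $a\notin\cA_s$. For $a\in\cA_s$, $e^{\theta_t(s,a)}\sim\pi^\star(a|s)Z_t$. The product $\prod_ae^{\theta_t(s,a)}$ is conserved, so $Z_t\sim c_s\tau_t^{(n-k)/k}$ for some $c_s>0$. From $\tau_{t+1}-\tau_t=\alpha w_t(s)/Z_t\to0$ we obtain
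\[
\tau_{t+1}^{n/k}-\tau_t^{n/k}\to\frac{n\alpha w^\star(s)}{kc_s},\qquad Z_t\tau_t\sim\frac nk\alpha w^\star(s)\,t.
\]
For $a\notin\cA_s$ this gives
\[
\rho_t(s,a)|A^\star(s,a)|=\frac{w_t(s)|A^\star(s,a)|}{Z_ty_t(a)}\sim\frac k{n\alpha t}.
\]
Hence $\alpha tE_t\to\sum_s|\cA_s|(n-|\cA_s|)/n$, which is \eqref{eq:sharp}.

\textbf{The cubic residual.} For $a\notin\cA_s$ we have $\rho_t(s,a)=O(E_t)$, and the entries of $g_c$ sum to zero at each state. So all entries of $g_c$ are $O(E_t)$ except those at $(s_0,a_1)$ and $(s_0,a_2)$. These two have sum $O(E_t)$, and they stay away from zero because $\nu_t\ge\mu$. The vector $g^\perp=\rho_tA_t^\perp$ is $O(E_t)$ and orthogonal to $g_c$. Therefore
\[
g^\perp(s_0,a_1)-g^\perp(s_0,a_2)=O(E_t^2).
\]
Also $v_t=\alpha g^\perp+O(E_t^2)$. Choosing $z(s)=v_t(s,a)$ with $a\in\cA_s$ in the definition of $\cV$ gives $\cV=O(E_t^3)$. So \eqref{eq:rec} holds with $z_t=E_t^3$, and $\delta_t=O(t^{-3})$.\done

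\subsection{Proof of Theorem~\ref{thm:fisher}}
\textbf{Finite horizon.} Let $\pi^\star$ be an optimal policy of cost $d$, with measures $w^\star,\rho^\star$. Put
\[
D_t=\textstyle\sum_sw^\star(s)\,\mathrm{KL}\bigl(\pi^\star(\cdot|s)\,\|\,\pi_t(\cdot|s)\bigr).
\]
Then $D_t\ge0$ and $D_0\le H\log(1/\min\pi_0)$. Write $\log(\pi_{t+1}/\pi_t)=\alpha b_t-L_t(s)$, where $L_t(s)$ is the log-normalizer. Averaging over $\pi_{t+1}(\cdot|s)$ gives a relative entropy, so $L_t\le\alpha I_t$. Averaging over $\rho^\star$ then gives
\[
D_t-D_{t+1}\ge\alpha\textstyle\sum\rho^\star b_t-\alpha\sum_sw^\star I_t.
\]
By \eqref{eq:pd},
\[
\textstyle\sum\rho^\star b_t=J^\star-J_r(\pi_t)+\lambda_t\delta_t\ge\Phi_t-4\Lambda|\delta_t|.
\]
By \eqref{eq:mono} and \eqref{eq:sums}, $\sum_tI_t(s)\le C$ for every $s$. Summing over $t<T$ and using \eqref{eq:sums} again gives $\alpha\sum_{t<T}\Phi_t\le D_0+C$. Since $\Phi_t$ is nonincreasing, $\Phi_T\le(D_0+C)/(\alpha T)$.

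By definition $\Phi_T\ge J^\star-J_r(\pi_T)$. By \eqref{eq:gap} and $\lambda^\star\le\Lambda$, also $\Phi_T\ge|\delta_T|$. This proves \eqref{eq:finite}.

\textbf{Geometric rate.} Since $\max_ab_t(s,a)\ge0$ and $b_t\to A^\star\le0$, each state has an action $a_0$ with $A^\star(s,a_0)=0$. Thus
\[
\log\pi_t(a|s)\le\theta_t(s,a)-\theta_t(s,a_0)=\alpha t\,(A^\star(s,a)+o(1)).
\]
So $E_t=O(e^{-\alpha\beta t})$, and \eqref{eq:rec} holds with $z_t=e^{-\alpha\beta t}$. As $e^{-\alpha\beta}>1-\alpha\omega$, we get $\delta_t=O(z_t)$. Now \eqref{eq:gap} gives \eqref{eq:geo}.\done

\subsection{Proof of Theorem~\ref{thm:init}}
\textbf{The cost advantage dominates.} For a softmax policy $\pi$, let $\sigma(s)$ be a most likely action and let $m(s)=1-\pi(\sigma(s)|s)$. For $i\in\{j-1,j\}$ put
\[
X_f^{(i)}=\textstyle\sum w^i\pi^jA_f^2,\qquad M^{(i)}=\sum_sw^im^j>0.
\]
We claim that, for a constant $K$ independent of $\pi$,
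\begin{equation}
\max\{M^{(i)},X_r^{(i)}\}\le K^2X_c^{(i)}.\label{eq:dom}
\end{equation}
At $a=\sigma(s)$ we have $\pi\ge1/n$, and $\pi|A_r|\le Hm$ because $\sum_a\pi A_r=0$. Hence $X_r^{(i)}\le(n+1)H^2M^{(i)}$, and it suffices to bound $M^{(i)}$.

Suppose that $X_c^{(i)}/M^{(i)}\to0$ along a sequence of policies. Pass to a subsequence on which $\pi\to\bar\pi$, $\sigma$ is fixed, and each ratio $w(s)^i\pi(a|s)^j/M^{(i)}$ converges in $[0,\infty]$. Call $(s,a)$ \emph{heavy} if its limit is positive. Then $A_c^{\bar\pi}=0$ on heavy pairs.

Let $\cS_1$ be the set of states with $\liminf w(s)^i/M^{(i)}>0$. If $s\in\cS_1$, then $(s,\sigma(s))$ is heavy. If $(s,a)$ is heavy, then $s$ and all successors of $(s,a)$ lie in $\cS_1$, by \eqref{eq:flow} and $\pi^i\ge\pi^j$. So $\sigma$ never leaves $\cS_1$, and \eqref{eq:pd} gives $V_c^\sigma=V_c^{\bar\pi}$ on $\cS_1$. Consequently $A_c^\sigma=0$ on all heavy pairs. But the ratios with $a\ne\sigma(s)$ sum to at least $1/n$, so one such pair is heavy. This contradicts \eqref{eq:generic} and proves \eqref{eq:dom}.

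Since $X_f^{(j)}=\norm{A_f}_\pi^2$, we get $\nu_t>0$ and $\norm{A_r}_{\pi_t}\le K\nu_t$. So $|p_t|\le K$. Together with $|\kappa_t|\le\eta H/\varepsilon$, this proves (i).

\textbf{A stalled run has a large multiplier.} Let $\Delta_c>0$ be the least value of $|\delta|$ over deterministic policies. By \eqref{eq:pd}, $|J_c(\pi)-J_c(\sigma)|\le H\sum_swm$. With \eqref{eq:dom} this gives
\begin{equation}
|\delta_t|\ge\Delta_c-\Gamma(K\nu_t)^{2/j}.\label{eq:margin}
\end{equation}
By Lemma~\ref{lem:merit}, $\delta_t$ has a limit $\delta_\infty$. If $\delta_\infty=0$, then \eqref{eq:margin} gives $\liminf\nu_t>0$, and (ii) follows.

Suppose that $\delta_\infty\ne0$, and let $\varsigma$ be its sign. Then $\sum_t\alpha_tq_t<\infty$ gives $\sum_t\alpha_t\nu_t^2<\infty$. Since $\norm{b_t}_{\pi_t}=O(\nu_t)$, \eqref{eq:basic} gives $\nu_{t+1}^2-\nu_t^2=O(\alpha_t\nu_t)$, and so $\nu_{t+1}^4-\nu_t^4=O(\alpha_t\nu_t^2)$. Thus $\nu_t$ converges, and its limit must be $0$. By \eqref{eq:margin}, $|\delta_\infty|\ge\Delta_c$. Set
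\[
L=4\Gamma K+2+3H^2/\Delta_c,\qquad\chi=(K+L+1)/\Delta_c.
\]
Since $\varsigma\kappa_t\to\eta|\delta_\infty|/\varepsilon\ge K+L+1$, we have $\varsigma\lambda_t\ge L$ for all large $t$.

\textbf{A large multiplier prevents stalling.} Because $\sum_a\pi A_c=0$ and $\norm v_\infty\le1/8$,
\[
\sum_a\pi'A_c=\frac{\sum_a\pi(e^v-1)A_c}{\sum_a\pi e^v}=\sum_a\xi\pi vA_c
\]
for some $\xi(s,a)\in[1/2,2]$. Hence, by \eqref{eq:pd}, for every state $\tilde s$,
\begin{equation}
\begin{split}
&V_c'(\tilde s)-V_c(\tilde s)\\
&\quad=\alpha\textstyle\sum w'_{\tilde s}\,\xi\,w^{j-1}\pi^j(A_r-\lambda A_c)A_c.
\end{split}\label{eq:Vc}
\end{equation}
Let $W=\sum_{\tilde s}V_c(\tilde s)$ and $X=X_c^{(j-1)}$. We have $1\le\sum_{\tilde s}w'_{\tilde s}\le\Gamma$. For large $t$, Cauchy--Schwarz and \eqref{eq:dom} therefore give
\[
\varsigma(W'-W)\le\alpha(2\Gamma K-L/2)X\le-\alpha X.
\]
As $W$ is bounded, $\sum_t\alpha_tX_t<\infty$. The right side of \eqref{eq:Vc} is $O(\alpha X)$, so $V_c^{\pi_t}$ and $A_c^{\pi_t}$ have limits $V^\infty$ and $A^\infty$.

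Apply Lemma~\ref{lem:clock} to the tail of the run, with steps $\alpha_t|\lambda_t|$, arrays $b_t/|\lambda_t|$, $B=-\varsigma A^\infty$ and $\zeta=H/L$. It gives $\varsigma A^\infty\ge-3H/L$. By \eqref{eq:pd} with $V=V^\infty$, every policy $\pi$ then satisfies
\[
\varsigma\delta(\pi)\ge|\delta_\infty|-3H^2/L>0.
\]
So all policies are infeasible, or all are feasible. Both contradict Assumption~\ref{a:bind}.\done

\subsection{Proof of Proposition~\ref{prop:trap}}
Choose $u\in(0,1]$ with $u^2\le\varepsilon/(50\eta)$. Take
\[
r=(1-\gamma)(1,1,0),\quad c=(1-\gamma)u\,(1,\tfrac12,0),\quad d=u/4.
\]
For $\pi=(x,y,z)$ and $h=x-z$, we have $J_r=1-z$ and $J_c=u(1+h)/2$. The third action is feasible, and every reward maximizer has $z=0$ and cost at least $u/2$. So Assumption~\ref{a:bind} holds. The deterministic costs $u,u/2,0$ differ from each other and from $d$, so \eqref{eq:generic} holds.

The gradients are $g_r=z(x,y,z-1)$ and $g_c=ug$, where
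\[
g=\tfrac12\bigl(x(1-h),\,-yh,\,-z(1+h)\bigr).
\]
Both are orthogonal to $\mathbf 1$. So the tangential gradient $g^\perp$ is the projection of $g_r$ on $k=\mathbf 1\times g$. We have $\norm k^2=3\norm g^2$, $\inner{g_r}k=\frac32xyz$ and $k_3-k_1=-\frac32yh$. Therefore
\begin{equation}
g_3^\perp-g_1^\perp=-\frac{3xy^2zh}{4\norm g^2}.\label{eq:trap}
\end{equation}

Start with $x_0<u/12$ and $z_0<x_0/2$. We show by induction that $z_t\le x_t/2$. Suppose this holds at time $t$, so that $h\ge x/2$. The inequality $\Phi_t\le\Phi_0$ gives $h\le h_0+z_0/u\le1/8$, and so $y\ge1-3h\ge1/2$. Also $\norm g\le\norm g_1=x(1-h)\le x$.

If $z<x/4$, the step multiplies $z/x$ by at most $e^{1/4}<2$. If $z\ge x/4$, then \eqref{eq:trap} is at most $-3x/128$. The normal term changes the same difference by at most $(\eta/\varepsilon)u^2x\le x/50$, so $z/x$ decreases. In both cases $z_{t+1}\le x_{t+1}/2$. Hence $h_t>0$ and $J_c(\pi_t)\ge u/2=2d$ for all $t$.\done

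\end{document}
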